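# A Short Convergence Proof for the Large-Step Rules of Kojima, Megiddo and Mizuno in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Mizuno introduced two step length rules, Rule G and Rule P, for the primal-dual interior point method. They proved that, from any strictly feasible starting point, Rule G drives the duality gap to zero. They also proved that Rule P reduces the gap by a factor $e^{\eta}$ in $O(n\eta)$ iterations, provided that the constants of the rule and a lower bound on the initial centrality are independent of $n$. We give a short, self-contained proof of both theorems, with the original hypotheses and the original explicit bounds. Each theorem follows in a few lines from a lower bound on the step length and one linear recurrence for the centrality of the iterates.

**Key words:** Linear Program, Primal-Dual Interior Point Algorithm, Step Length Rule, Global Convergence, Polynomial-Time Convergence

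**Abbreviated Title:** A Short Proof for Large-Step Rules

## 1. Introduction

Fix a matrix $A\in R^{m\times n}$ of rank $m$ and vectors $b\in R^m$, $c\in R^n$. These data define the linear programs

$$
\begin{array}{lll}
\text{(P)} & \text{Minimize } c^Tx & \text{subject to } Ax=b,\ x\ge 0,\\
\text{(D)} & \text{Maximize } b^Ty & \text{subject to } A^Ty+z=c,\ z\ge 0.
\end{array}
$$

Write $S_{++}$ for the set of feasible triples $(x,y,z)$ with $x>0$ and $z>0$. To such a triple we attach the two numbers

$$
f=\frac{x^Tz}{n}=\frac{c^Tx-b^Ty}{n},\qquad \pi=\min_j\frac{x_jz_j}{f}. \tag{1}
$$

Thus $nf$ is the duality gap. We call $\pi\in(0,1]$ the *centrality*. It equals 1 exactly on the central trajectory studied by Megiddo [7].

At a point of $S_{++}$, the generic primal-dual method of [1; 3] selects a parameter $\beta\in[0,1)$ and solves the Newton system

$$
z_j\Delta x_j+x_j\Delta z_j=\beta f-x_jz_j\ \ (j=1,\dots,n),\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0. \tag{2}
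$$

It then moves to $x+\alpha_p\Delta x$ and $(y,z)+\alpha_d(\Delta y,\Delta z)$. The steps that reach the boundary are

$$
\hat\alpha_p=\sup\{s: x+s\Delta x\ge0\},\qquad \hat\alpha_d=\sup\{s: z+s\Delta z\ge0\},\qquad \hat\alpha=\min\{\hat\alpha_p,\hat\alpha_d\}.
$$

Early complexity bounds were obtained by confining the iterates to a neighborhood of the central trajectory, as in Kojima, Mizuno and Yoshise [3] and Mizuno, Todd and Ye [8], or by decreasing a potential function [4]. The implementation of McShane, Monma and Shanno [6] simply went a fixed fraction of the way to the boundary. Kojima, Megiddo and Mizuno [1] showed that a safeguarded form of this practice converges. Their rules are as follows.

**Rule G.** Fix constants

$$
0\le\bar\beta<1,\qquad 0<\bar\omega\le1,\qquad 0<\bar\theta\le\theta^*<1,\qquad \alpha^*>0.
$$

At iteration $k$, pick $\beta\in[0,\bar\beta]$ and take a step of either of two kinds. A step of the first kind goes to any point of $S_{++}$ with

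$$
f^{k+1}\le(1-\bar\omega)f^k. \tag{3}
$$

A step of the second kind uses the common length

$$
\alpha_p=\alpha_d=\alpha=\theta\hat\alpha\min\{1,\ \hat\alpha/\alpha^*\},\qquad \bar\theta\le\theta\le\theta^*. \tag{4}
$$

This is the generalized form of the rule given in the introduction of [1]. The basic form is the special case in which (3) is achieved with $0\le\alpha_p\le\theta^*\hat\alpha_p$ and $0\le\alpha_d\le\theta^*\hat\alpha_d$.

**Rule P.** Fix constants

$$
0<\beta^*\le 1/2,\qquad 1/2\le\theta^*<1,\qquad 0<\alpha^*\le1.
$$

At every iteration, pick $\beta\in[\beta^*,1/2]$ and $\theta\in[1/2,\theta^*]$, and use the step (4). This is an instance of Rule G with $\bar\beta=\bar\theta=1/2$.

The purpose of this paper is to simplify the proofs of the two theorems of [1]: global convergence under Rule G (Theorem 3.2) and the iteration bound under Rule P (Theorem 4.1). Both come from the recurrence

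$$
\pi^{k+1}\ge(1-C\alpha^k)\pi^k+(1-\theta^*)\alpha^k\beta^k,\qquad C=1+1/\alpha^*,
$$

which holds for a step (4) whenever $\alpha^k\le1$ or $\beta^k\le1/2$. It also holds with $\pi^k$ replaced by any positive lower bound for $\pi^k$. If the gap does not tend to zero, the step lengths are summable. The first term of the recurrence then keeps $\pi^k$ away from zero, which forces long steps, a contradiction. Under Rule P, the second term preserves a fixed lower bound on $\pi^k$.

We know of no simpler proof than the original one, and we compare our argument with it.

(i) The longest part of the proof in [1] is its Lemma 3.5, which compares the loss of centrality with a power of the gap ratio. It requires thresholds on $\hat\alpha$ and $\pi$, an auxiliary exponent, and a derivative estimate for a rational function of $\beta$. Summability makes this comparison unnecessary, so the lemma disappears, together with the case analysis built on it.

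(ii) Rule P is treated in [1] by a separate calculation in two cases (Lemma 4.3 there). Here it takes one substitution into the recurrence.

(iii) The lower bound on $\hat\alpha$, adapted in [1] from [8], is replaced by a single chain of inequalities.

Several ingredients are not new. The use of $\pi$, and the plan of weighing lost centrality against progress in the gap, are taken from [1]. Lemma 3.1 goes back to [3]. The orthogonality argument in Lemma 3.3 is standard [3; 8; 9]. Inequality (7) below is equivalent to the estimate in Lemma 3.4 of [1], and we derive it by McCormick's bound for a product [5]. Contradicting a nonvanishing gap by a uniform lower bound on the steps is also a familiar pattern; see, for example, [2]. Our contribution is the linear recurrence, which rests on the observation that (4) gives $(\alpha/\hat\alpha)^2\le\alpha/\alpha^*$, and the deduction of both theorems from it. The proofs below rely on no cited result.

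## 2. Notation

A superscript $k$ marks a quantity belonging to iteration $k$. When only one step is under discussion, we drop it and mark the next iterate by $+$. In addition to the symbols of Section 1, we use:

- $w_j=x_jz_j$: the complementarity products, so that $\sum_j w_j=nf$ and $w_j\ge\pi f$.
- $u_j=\Delta x_j/x_j$ and $v_j=\Delta z_j/z_j$: the relative components of the direction.
- $t=\alpha/\hat\alpha$: the fraction of the way to the boundary covered by the step (4).
- $C=1+1/\alpha^*$.

Since $\Delta x^T\Delta z=-(A\Delta x)^T\Delta y=0$, the system (2) gives

$$
w_j(u_j+v_j)=\beta f-w_j\ \ (j=1,\dots,n),\qquad \sum_j w_ju_jv_j=0. \tag{5}
$$

## 3. Global convergence under Rule G

In this section the constants and parameters are those of Rule G. We first record the effect of a common step on the gap.

**Lemma 3.1.** *We have $0<\hat\alpha\le1/(1-\beta)$. The step (4) stays in $S_{++}$ and gives $f^+=(1-\alpha(1-\beta))f\le f$.*

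*Proof:* By (5), for every real $s$,

$$
(x+s\Delta x)^T(z+s\Delta z)=\sum_j w_j(1+su_j)(1+sv_j)=(1-s(1-\beta))\,nf.
$$

The left side is nonnegative for $0\le s<\hat\alpha$, which gives the upper bound on $\hat\alpha$. Since $x,z>0$, we have $\hat\alpha>0$. Finally, (4) gives $0<\alpha<\hat\alpha$, and we put $s=\alpha$. ∎

As $\hat\alpha$ is finite and positive, its definition says that

$$
\min\{u_1,\dots,u_n,v_1,\dots,v_n\}=-1/\hat\alpha. \tag{6}
$$

**Theorem 3.2** (Kojima, Megiddo and Mizuno [1]). *For every starting point in $S_{++}$ and every sequence generated from it under Rule G, we have $c^Tx^k-b^Ty^k\to0$ as $k\to\infty$.*

The proof uses two lemmas. The first says that centrality forces a long step.

**Lemma 3.3.** *If $0<\rho\le\pi$, then the step (4) satisfies*

$$
\alpha\ge\theta\min\left\{\alpha^*,\ \frac{\rho^2}{n\alpha^*(\beta^2+\rho)}\right\}.
$$

*Proof:* By (6), (5) and $w_j\ge\rho f$,

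$$
\frac{\rho f}{\hat\alpha^2}\le\sum_j w_j(u_j^2+v_j^2)=\sum_j w_j(u_j+v_j)^2=\sum_j\frac{(\beta f-w_j)^2}{w_j}\le\sum_j\left(\frac{\beta^2f^2}{w_j}+w_j\right)\le nf\left(\frac{\beta^2}{\rho}+1\right).
$$

Thus $\hat\alpha^2\ge\rho^2/(n(\beta^2+\rho))$. It remains to note that (4) implies $\alpha\ge\theta\min\{\alpha^*,\hat\alpha^2/\alpha^*\}$. ∎

The second says that the relative loss of centrality is at most proportional to the step length.

**Lemma 3.4.** *Take the step (4), and suppose that $\alpha\le1$ or $\beta\le1/2$. If $0<\rho\le\pi$, then*

$$
\pi^+\ge(1-C\alpha)\rho+(1-\theta^*)\alpha\beta.
$$

*Proof:* By (4), $t\le\theta^*<1$ and $t\le\hat\alpha/\alpha^*$. Multiplying the last inequality by $t$ gives $t^2\le\alpha/\alpha^*$.

By (6), both $t+\alpha u_j$ and $t+\alpha v_j$ are nonnegative. Hence, using (5) in the last line,

$$
\begin{aligned}
w_j^+&\ge w_j\big[(1+\alpha u_j)(1+\alpha v_j)-(t+\alpha u_j)(t+\alpha v_j)\big]\\
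&=(1-t)\,w_j\big[1+t+\alpha(u_j+v_j)\big]\\
&=(1-t)(1+t-\alpha)\,w_j+(1-t)\alpha\beta f.
\end{aligned}\tag{7}
$$

The coefficient of $w_j$ is nonnegative. This is clear if $\alpha\le1$, while if $\beta\le1/2$, Lemma 3.1 gives $\alpha=t\hat\alpha\le2t\le1+t$. We may therefore replace $w_j$ by its lower bound $\rho f$. The same coefficient is at least $1-t^2-\alpha\ge1-C\alpha$. Since $0<f^+\le f$, we obtain, for every $j$,

$$
\frac{w_j^+}{f^+}\ge\frac{w_j^+}{f}\ge(1-C\alpha)\rho+(1-\theta^*)\alpha\beta. \qquad ∎
$$

*Proof of Theorem 3.2:* By (3) and Lemma 3.1, the sequence $f^k$ is nonincreasing. Suppose that its limit $f^\infty$ is positive. Then (3) holds only finitely often, so all later steps are of the form (4). For these steps, Lemma 3.1 gives

$$
f^k-f^{k+1}\ge(1-\bar\beta)f^\infty\alpha^k,
$$

so their lengths are summable. Choose $\ell$ so large that all steps from $\ell$ on are of the form (4) and $C\sum_{k\ge\ell}\alpha^k\le1/2$. In particular, $\alpha^k\le1$ for $k\ge\ell$.

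Lemma 3.4 with $\rho=\pi^k$ gives $\pi^{k+1}\ge(1-C\alpha^k)\pi^k$ for $k\ge\ell$. Therefore

$$
\pi^k\ge\pi^\ell\prod_{i=\ell}^{k-1}(1-C\alpha^i)\ge\pi^\ell\left(1-C\sum_{i=\ell}^{k-1}\alpha^i\right)\ge\frac{\pi^\ell}{2}\qquad(k\ge\ell).
$$

Now apply Lemma 3.3 with $\rho=\pi^\ell/2$. Since $\theta^k\ge\bar\theta$ and $\beta^k<1$, it bounds $\alpha^k$ below by a positive constant for all $k\ge\ell$. This contradicts summability. Hence $f^\infty=0$. ∎

**Remark.** The proof shows the purpose of the square of $\hat\alpha$ in (4). By (7), a product $w_j$ loses at most the fraction $\alpha+t^2$ of its value in one step. The decrease of the gap accounts for the sum of the terms $\alpha$, and the square in (4) makes $t^2$ at most a constant multiple of $\alpha$. This last property can fail for the unsafeguarded step $\alpha=\theta\hat\alpha$, about which we make no claim.

## 4. Polynomial-time convergence under Rule P

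From here on the constants and parameters are those of Rule P. Logarithms are natural.

**Theorem 4.1** (Kojima, Megiddo and Mizuno [1]). *Given $\epsilon>0$ and a starting point in $S_{++}$, put*

$$
\eta=\log\frac{c^Tx^0-b^Ty^0}{\epsilon},\qquad
\sigma=\min\left\{\frac{(1-\theta^*)\alpha^*\beta^*}{2},\ \pi^0\right\},\qquad
\tilde\alpha=\min\left\{\frac{\alpha^*}{2},\ \frac{\sigma^2}{n\alpha^*}\right\}.
$$

*Every sequence generated from this point under Rule P satisfies*

(i) *$\pi^k\ge\sigma$ for every $k\ge0$;*

(ii) *$c^Tx^r-b^Ty^r\le\epsilon$ for every iteration index $r\ge2\eta/\tilde\alpha$.*

Since $2/\tilde\alpha=\max\{4/\alpha^*,\ 2n\alpha^*/\sigma^2\}$, part (ii) has the following immediate consequence.

**Corollary 4.2** ([1]). *Let $\eta\ge1$. If $1/(1-\theta^*)$, $1/\beta^*$, $1/\alpha^*$ and $1/\pi^0$ are bounded by a polynomial in $n$, then Rule P brings the gap to at most $\epsilon$ in a number of iterations polynomial in $n$ and $\eta$. If these four quantities are $O(1)$, then $O(n\eta)$ iterations suffice.*

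In the latter case, a starting point and a tolerance with $\eta=O(L)$, where $L$ is the input size, give the $O(nL)$ iteration bound of [1].

*Proof of Theorem 4.1:* We prove (i) by induction, starting from $\pi^0\ge\sigma$. Since $\alpha^*\le1$, we have $C\sigma\le2\sigma/\alpha^*\le(1-\theta^*)\beta^*$. If $\pi^k\ge\sigma$, then Lemma 3.4, which applies because $\beta^k\le1/2$, gives

$$
\pi^{k+1}\ge\sigma+\alpha^k\big((1-\theta^*)\beta^k-C\sigma\big)\ge\sigma.
$$

For (ii), note that $\sigma\le1/8$, so $(\beta^k)^2+\sigma\le1/2$. As $\theta^k\ge1/2$, Lemma 3.3 with $\rho=\sigma$ gives $\alpha^k\ge\tilde\alpha$. Lemma 3.1 then yields $f^{k+1}\le(1-\tilde\alpha/2)f^k\le e^{-\tilde\alpha/2}f^k$. Consequently, for $r\ge2\eta/\tilde\alpha$,

$$
c^Tx^r-b^Ty^r=nf^r\le e^{-r\tilde\alpha/2}\,nf^0\le e^{-\eta}\,nf^0=\epsilon. \qquad ∎
$$

## References

[1] M. Kojima, N. Megiddo and S. Mizuno, "Theoretical convergence of large-step primal-dual interior point algorithms for linear programming," *Mathematical Programming* **59** (1993) 1–21. Statement numbers refer to the revised manuscript of September 1991.

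[2] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* **61** (1993) 263–280.

[3] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in N. Megiddo, ed., *Progress in Mathematical Programming: Interior-Point and Related Methods* (Springer-Verlag, New York, 1989) 29–47.

[4] M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* **50** (1991) 331–342.

[5] G. P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems," *Mathematical Programming* **10** (1976) 147–175.

[6] K. A. McShane, C. L. Monma and D. F. Shanno, "An implementation of a primal-dual interior point method for linear programming," *ORSA Journal on Computing* **1** (1989) 70–83.

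[7] N. Megiddo, "Pathways to the optimal set in linear programming," in N. Megiddo, ed., *Progress in Mathematical Programming: Interior-Point and Related Methods* (Springer-Verlag, New York, 1989) 131–158.

[8] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* **18** (1993) 964–981.

[9] S. J. Wright, *Primal-Dual Interior-Point Methods* (SIAM, Philadelphia, 1997), Chapter 5.
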